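# A SHORT PROOF AND A CORRECTION OF THE EUCLIDEAN APPROXIMATION IN ORDINAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the allocation of a sampling budget among systems that follow a generalized linear model. The main theorem of Ahn and Shin (2020) asserts that maximizing a quadratic proxy for the false-selection rate is asymptotically optimal as the gap δ between the top two systems vanishes. We show that this assertion is false as printed, already for three Bernoulli systems, and give a short proof of a corrected version. Under a uniformity condition that is automatic for bounded parameters, the proxy allocation becomes asymptotically optimal once a fraction δ of the budget is spread equally. The original conclusion holds unchanged if every positive sampling proportion is of larger order than δ², or if all gaps vanish and the log-likelihood is concave. Examples show that none of the added conditions can simply be deleted.

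## 1 INTRODUCTION

In ordinal optimization, a fixed number of samples is divided among finitely many systems in order to identify the one with the largest mean. Glynn and Juneja (2004) measure an allocation by the exponential rate at which its probability of false selection decays. Ahn and Shin (2020) carry this criterion over to systems linked by a generalized linear model. Because the rate is then costly to maximize, they replace it by an explicit *Euclidean approximation*. Their Theorem 1 says that the resulting loss of efficiency vanishes with the top-two gap δ.

That theorem cannot be proved at its printed strength, because it is false. A clearly inferior system may receive a share of order δ² and still determine the rate. To be selected, such a system must undergo a deviation that is not small, and a quadratic approximation assigns the wrong cost to that deviation. In Section 4.1 this keeps the limiting efficiency below 0.35.

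Our main contribution is an elementary proof of a corrected theorem. Ahn and Shin pass through a tightness lemma adapted from Arcones (2006), the Lagrangian conditions of two constrained problems, and a perturbation theorem that compares their minimizers. We compare only the objective functions. The rate function is built from concave functions of one variable, and each of them lies below its maximum and above a chord. This observation gives both the local quadratic approximation and the exclusion of distant parameters. We start from the same variational formula for the rate and use none of their lemmas.

Several ingredients have precedents. The comparison of an estimator's rate function with Kullback-Leibler divergence and Fisher information goes back to Bahadur (1960) and is also the plan of Ahn and Shin, from whom we take the observation that the optimal proxy value has order δ². The sign argument in Lemma 3 is akin to that of Stewart (1989) for weighted projections. Shrinking along a ray, as in the last part of Theorem 1, is a standard device in convex M-estimation (Hjort and Pollard 1993). Reserving samples for every system is familiar from adaptive procedures; see Garivier and Kaufmann (2016) and, for mixtures with equal allocation, Li and Wan (2026).

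Small-gap approximations for independent systems are studied by Shin et al. (2018) and Kato (2024). Yang and Zhang (2026) prove asymptotic efficiency of a Fisher-information allocation for Gaussian systems ranked by their probability of winning. We do not rely on these results.

Section 2 sets up the problem, Section 3 proves the corrected theorem, and Section 4 gives the counterexamples. Section 5 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

Fix $k\ge2$ feature vectors $\mathbf x_1,\dots,\mathbf x_k\in\mathbb R^d$. Under the parameter $\theta\in\mathbb R^d$, the output $Y_i$ of system $i$ has density
$$f_i(y;\theta)=h_i(y)\exp\{\eta_i(\kappa_i)y-A_i(\eta_i(\kappa_i))\},\qquad \kappa_i=\theta'\mathbf x_i,$$
mean $g(\kappa_i)$, and variance $\sigma_i^2>0$. The link $g$ is continuously differentiable with $\dot g>0$, as in the proof of Ahn and Shin. Since $\dot A_i\circ\eta_i=g$, each $\eta_i$ is continuously differentiable, with $\dot\eta_i(\kappa_i)=\dot g(\kappa_i)/\sigma_i^2>0$.

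System 1 is the unique best system. Put
$$\delta_j=\kappa_1-\kappa_j,\qquad \delta=\min_{j\ne1}\delta_j>0,\qquad w_i=\dot g(\kappa_i)\dot\eta_i(\kappa_i)=\dot g(\kappa_i)^2/\sigma_i^2 .$$
The class $\mathbf C$ consists of the configurations $\theta$ for which every $w_i$ lies in a fixed interval $[\omega_{\max}^{-2},\omega_{\min}^{-2}]\subset(0,\infty)$.

An allocation is a probability vector $\alpha=(\alpha_1,\dots,\alpha_k)$. We write $S$ for its support and $\underline\alpha$ for its smallest *positive* coordinate. Sums weighted by $\alpha$ run over $S$. The equal allocation is $\alpha^{\rm eq}$.

### 2.2 Large Deviations Preliminaries

Write an alternative parameter as $\theta+v$, and set $u_i=v'\mathbf x_i$ throughout. The displacements that cause a false selection form the set
$$F=\{v\in\mathbb R^d: u_j-u_1>\delta_j\text{ for some }j\ne1\}.$$
With expectations taken under $\theta$, define
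$$H(v,\lambda;\alpha)=-\sum_i\alpha_i\log\mathsf E\exp\{\lambda'\nabla\log f_i(Y_i;\theta+v)\},$$
$$I(v;\alpha)=\sup_{\lambda\in\mathbb R^d}H(v,\lambda;\alpha),\qquad \rho(\alpha)=\inf_{v\in F}I(v;\alpha),\qquad \rho^*=\sup_\alpha\rho(\alpha).\tag{1}$$
This is formula (3) of Ahn and Shin, who identify it with the false-selection exponent of the maximum likelihood estimator by citing Joutard (2004). We take (1) as the definition of $\rho$. Their display evaluates the score at $\theta$, an evident misprint, since $I$ would then not depend on the alternative.

The Euclidean approximation is
$$\rho^{\rm E}(\alpha)=\inf_{v\in F}Q(v;\alpha),\qquad Q(v;\alpha)=\frac12\sum_i\alpha_iw_iu_i^2 .$$
Whenever $M=\sum_i\alpha_iw_i\mathbf x_i\mathbf x_i'$ is invertible, the Cauchy-Schwarz inequality gives their closed form
$$\rho^{\rm E}(\alpha)=\min_{j\ne1}\frac{\delta_j^2}{2(\mathbf x_1-\mathbf x_j)'M^{-1}(\mathbf x_1-\mathbf x_j)}.\tag{2}$$
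As an infimum of linear functions, $\rho^{\rm E}$ is upper semicontinuous. Let $\alpha^{\rm E}$ be any maximizer, and let $R=\rho^{\rm E}(\alpha^{\rm E})$. There are constants $c_1,c_2>0$ such that, on $\mathbf C$,
$$c_1\delta^2\le R\le c_2\delta^2.\tag{3}$$
For the lower bound, use $\alpha^{\rm eq}$ and note that each $v\in F$ has some $|u_i|>\delta/2$. For the upper bound, use $v=2\delta(\mathbf x_j-\mathbf x_1)/\|\mathbf x_j-\mathbf x_1\|^2\in F$, where $\delta_j=\delta$.

### 2.3 The Efficiency Problem

Theorem 1 of Ahn and Shin claims that, within $\mathbf C$,
$$\rho(\alpha^{\rm E})/\rho^*\to1\quad\text{as }\delta\to0.\tag{4}$$
To examine this claim, we fix an arbitrary sequence of configurations in $\mathbf C$ with $\delta\to0$. Since $\theta$ moves, local expansions need to be uniform.

**Assumption 1** (Uniformity) For each $i$, the ratios $\dot g(\kappa_i+z)/\dot g(\kappa_i)$ and $\dot\eta_i(\kappa_i+z)/\dot\eta_i(\kappa_i)$ tend to 1 as $z\to0$, uniformly along the sequence.

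By continuity, this holds whenever the $\kappa_i$ stay bounded. It is therefore automatic in the Bernoulli-logistic and Poisson-log models, where membership in $\mathbf C$ bounds the $\kappa_i$. It is also automatic in the linear-normal model, where both ratios equal 1.

**Notational convention.** We suppress the sequence index and assume $\delta<1$. Allocations and displacements may vary with the index, and limits are taken along the sequence unless stated otherwise.

## 3 EUCLIDEAN APPROXIMATION FOR THE RATE FUNCTION

Assumption 1 is in force throughout this section. Define
$$s_i(u)=\eta_i(\kappa_i+u)-\eta_i(\kappa_i),\qquad D_i(u)=\int_0^u s_i(z)\,\dot g(\kappa_i+z)\,dz .$$
The function $D_i$ is the Kullback-Leibler divergence associated with shifting $\kappa_i$ by $u$. Since $s_i(u)$ has the sign of $u$, $D_i(u)$ increases as $u$ moves away from zero on either side. Integrating the limits in Assumption 1 gives, uniformly along the sequence,
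$$s_i(u)=(1+o(1))\,\dot\eta_i(\kappa_i)u,\qquad D_i(u)=(1+o(1))\,w_iu^2/2\qquad\text{as }u\to0.\tag{5}$$

**Lemma 1** (Two-sided bound) For all $v$ and $\alpha$,
$$I(v;\alpha)\le\sum_i\alpha_iD_i(u_i).$$
Suppose further that $\lambda$ satisfies $\dot\eta_i(\kappa_i+u_i)\,\lambda'\mathbf x_i=q_is_i(u_i)$ with $q_i\ge0$ for all $i\in S$, and that $q=\max_{i\in S}q_i>0$. Then
$$I(v;\alpha)\ge H(v,\lambda/q;\alpha)\ge\sum_i\alpha_i\frac{q_i}{q}D_i(u_i).$$

*Proof of Lemma 1.* The score at $\theta+v$ is $\dot\eta_i(\kappa_i+u_i)(Y_i-g(\kappa_i+u_i))\mathbf x_i$. Hence
$$H(v,\lambda;\alpha)=\sum_i\alpha_i\,\phi_i\big(\dot\eta_i(\kappa_i+u_i)\lambda'\mathbf x_i\big),\qquad \phi_i(\tau)=\tau g(\kappa_i+u_i)-\log\mathsf Ee^{\tau Y_i}.$$
The function $\phi_i$ is concave, vanishes at zero, and satisfies $\dot\phi_i(s_i(z))=g(\kappa_i+u_i)-g(\kappa_i+z)$. Its maximum is therefore attained at $s_i(u_i)$, and integration by parts shows that this maximum is $D_i(u_i)$. This proves the upper bound. Concavity gives $\phi_i(r s_i(u_i))\ge rD_i(u_i)$ for $r\in[0,1]$, which proves the lower bound. □

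We use the lower bound twice, first with $\lambda=v$ and then with a projection of $v$.

**Lemma 2** (Quadratic approximation) If $\max_{i\in S}|u_i|\to0$, then $I(v;\alpha)=(1+o(1))Q(v;\alpha)$. Moreover, $H(v,cv;\alpha)=(1+o(1))Q(v;\alpha)$ for suitable scalars $c>0$.

*Proof of Lemma 2.* Apply Lemma 1 with $\lambda=v$, setting $q_i=1$ when $u_i=0$. By Assumption 1 and (5), $\max_{i\in S}|q_i-1|\to0$, and both bounds equal $(1+o(1))Q(v;\alpha)$. Take $c=1/q$. □

**Lemma 3** (Localization) If $I(v;\alpha)/\underline\alpha\to0$, then $\max_{i\in S}|u_i|\to0$.

*Proof of Lemma 3.* Otherwise, pass to a subsequence along which $S$ is constant, $u_i\to0$ for $i$ in a proper subset $N$ of $S$, and $|u_i|\ge r>0$ for $i\in S\setminus N$. By (5), we may fix $r$ so small that $D_i(\pm r)\ge w_ir^2/4$.

Let $p$ be the orthogonal projection of $v$ onto the span of $\{\mathbf x_i:i\in N\}$. This span is fixed, and $p'\mathbf x_i=u_i\to0$ for $i\in N$, so $p\to0$. Take $\lambda=v-p$. Then $\lambda'\mathbf x_i=0$ on $N$, while on $S\setminus N$ the number $\lambda'\mathbf x_i=u_i-o(1)$ eventually has the sign of $u_i$. Thus Lemma 1 applies with $q_i=0$ on $N$ and $q_i>0$ on $S\setminus N$. Keeping only a term with $q_i=q$ yields
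$$I(v;\alpha)\ge\alpha_iD_i(u_i)\ge\underline\alpha\,r^2/(4\omega_{\max}^2),$$
a contradiction. □

The next proposition compares the rates while allowing the allocation to approach the boundary of the simplex.

**Proposition 1** (Comparison of rates)

(a) $\rho^*\le R+o(\delta^2)$.

(b) If $\underline\alpha/\delta^2\to\infty$, then $\rho(\alpha)\ge\rho^{\rm E}(\alpha)-o(\delta^2)$.

*Proof of Proposition 1.* (a) Take any sequence of allocations $\alpha$, and put $\beta=(1-\delta)\alpha+\delta\alpha^{\rm eq}$. Since $\rho^{\rm E}(\beta)\le R$, some $v\in F$ has $Q(v;\beta)\le R+\delta^3=O(\delta^2)$. Every $\beta_i$ is at least $\delta/k$, so $u_i^2=O(\delta)$ for all $i$. Lemma 2 gives
$$\rho(\alpha)\le I(v;\alpha)=(1+o(1))Q(v;\alpha)\le\frac{1+o(1)}{1-\delta}\,Q(v;\beta)\le R+o(\delta^2).$$
The sequence $\alpha$ was arbitrary, so (a) follows.

(b) Choose $v\in F$ with $I(v;\alpha)\le\rho(\alpha)+\delta^3$. By (a) and (3), $I(v;\alpha)=O(\delta^2)=o(\underline\alpha)$. Lemmas 3 and 2 give $I(v;\alpha)=Q(v;\alpha)+o(\delta^2)$, and $Q(v;\alpha)\ge\rho^{\rm E}(\alpha)$. □

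**Theorem 1** (Corrected validity of the Euclidean approximation) Consider any sequence in $\mathbf C$ with $\delta\to0$ that satisfies Assumption 1. Then $\rho^*/R\to1$, and the following statements hold.

(i) If $\varepsilon\in(0,1)$ satisfies $\varepsilon\to0$ and $\varepsilon/\delta^2\to\infty$, for instance if $\varepsilon=\delta$, then
$$\frac{\rho\big((1-\varepsilon)\alpha^{\rm E}+\varepsilon\alpha^{\rm eq}\big)}{\rho^*}\to1 .$$

(ii) If $\underline\alpha^{\rm E}/\delta^2\to\infty$, then $\rho(\alpha^{\rm E})/\rho^*\to1$.

(iii) If $\max_j\delta_j\to0$ and each $\log f_i(y;\cdot)$ is concave, then $\rho(\alpha^{\rm E})/\rho^*\to1$.

*Proof of Theorem 1.* The mixture $\alpha$ in (i) has $\underline\alpha\ge\varepsilon/k$ and $\rho^{\rm E}(\alpha)\ge(1-\varepsilon)R$. By Proposition 1,
$$(1-\varepsilon)R-o(\delta^2)\le\rho(\alpha)\le\rho^*\le R+o(\delta^2).$$
Together with (3), this proves (i) and $\rho^*/R\to1$. Under the hypothesis of (ii), the same inequalities hold with $\varepsilon=0$.

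For (iii), let $\alpha=\alpha^{\rm E}$ and choose $v\in F$ with $I(v;\alpha)\le\rho(\alpha)+\delta^3$. Since $Q(v;\alpha)\ge R$, there is $t\in(0,1]$ with $Q(tv;\alpha)=R$. We have $t|u_j-u_1|\le\delta_j$ for all $j$, since otherwise a slightly smaller multiple of $tv$ or $-tv$ would lie in $F$ with $Q<R$. Also $tu_i=O(\delta)$ for an index with $\alpha_i\ge1/k$. Hence $tu_j\to0$ for every $j$, and Lemma 2 applies to $tv$. Let $c$ be the scalars it provides.

By concavity, $v'\nabla\log f_i(y;\theta+v)\le v'\nabla\log f_i(y;\theta+tv)$. Therefore
$$\rho(\alpha)+\delta^3\ge H(v,ctv;\alpha)\ge H(tv,ctv;\alpha)=(1+o(1))R,$$
which proves (iii). □

We add three comments on scope. First, parts (i) and (ii) allow non-canonical links and impose no condition on the gaps other than the smallest. Part (ii) allows some systems to receive no samples.

Second, part (iii) covers every canonical link, and the gaps may vanish at different speeds. For $k=2$, its condition on the gaps is just $\delta\to0$.

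Third, the proof also covers links defined only on an open interval, such as the negative inverse link, provided the $\kappa_i$ stay away from the endpoints. One restricts the infimum in (1) to admissible parameters. The displacements constructed in Proposition 1(a) and Theorem 1(iii) change every $\kappa_i$ by $o(1)$, so they are eventually admissible.

## 4 COUNTEREXAMPLES

### 4.1 Bernoulli Distribution

**Example 1** (Failure of the printed theorem) Let $k=d=3$, and let the features be the standard basis vectors. Take Bernoulli outputs with $g(z)=e^z/(1+e^z)$, so that $\eta_i(z)=z$. Fix $L>0$, and let
$$\theta=(L,\;L-\delta,\;0)',\qquad 0<\delta<L .$$
These parameters are bounded, and $w_i\in[\dot g(L),1/4]$. They thus lie in a class $\mathbf C$ and satisfy Assumption 1.

Since $R>0$, all coordinates of $\alpha^{\rm E}$ are positive. With $b_i=1/(\alpha_i^{\rm E}w_i)$, formula (2) reads
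$$R=\min\left\{\frac{\delta^2}{2(b_1+b_2)},\ \frac{L^2}{2(b_1+b_3)}\right\}.$$
The second term must equal $R$, since otherwise moving a little weight from system 3 to system 2 would raise the minimum. This is the balance argument of Glynn and Juneja (2004). Hence $b_1+b_3=L^2/(2R)$, while $b_1\le\delta^2/(2R)$. As $w_3=1/4$, we obtain
$$\frac{8R}{L^2}\le\alpha_3^{\rm E}\le\frac{8R}{L^2-\delta^2}.$$

The vector $(0,0,u)'$ belongs to $F$ for every $u>L$, so Lemma 1 gives $\rho(\alpha^{\rm E})\le\alpha_3^{\rm E}D_3(L)$. Since $\rho^*/R\to1$ by Theorem 1,
$$\limsup_{\delta\to0}\frac{\rho(\alpha^{\rm E})}{\rho^*}\le\frac{8}{L^2}\int_0^Lz\,\dot g(z)\,dz<1 .$$
The last inequality holds because $\dot g(z)<1/4$ for $z>0$. Thus (4) fails for every $L>0$. Moreover, $\int_0^\infty z\dot g(z)\,dz=\log2$, so the bound is at most $8\log 2/L^2$. This is below 0.35 for $L=4$ and is arbitrarily small for large $L$.

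The example locates the gap in the original argument. Proposition 1 of Ahn and Shin concerns a fixed allocation and has error $o(\delta_j^2)$ for competitor $j$. Here $\delta_3$ does not vanish, and competitor 3 matters because $\alpha_3^{\rm E}$ shrinks like $\delta^2$. The example also shows that the hypothesis of (ii) cannot be weakened to $\liminf\underline\alpha^{\rm E}/\delta^2>0$, and that (iii) needs its condition on the gaps.

### 4.2 Normal Distribution

In the remaining examples the outputs are normal with unit variance, so $\eta_i=g$ and $w_i=\dot g(\kappa_i)^2$.

**Example 2** (Need for uniformity) Let $k=d=2$, with standard basis features, $\dot g(z)=2+\cos(\pi z^2)$, and $\theta=(\sqrt{2n},\sqrt{2n-1})'$. Then $\delta\to0$ and $(w_1,w_2)=(9,1)$, so (2) gives $\alpha^{\rm E}=(1/4,3/4)$. The supremum in (1) separates by coordinate, giving
$$I(v;\alpha)=\frac12\sum_i\alpha_i\big(g(\kappa_i+u_i)-g(\kappa_i)\big)^2,\qquad \rho(\alpha)=\frac{\alpha_1\alpha_2}{2}\big(g(\kappa_1)-g(\kappa_2)\big)^2 .$$
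The ratios in (i) and (ii) therefore tend to $3/4$. Membership in $\mathbf C$ cannot replace Assumption 1.

**Example 3** (Need for concavity in part (iii)) Let $k=2$, $d=1$, $\mathbf x_1=1$, $\mathbf x_2=-1$, and $\theta=\delta/2$. Take
$$\dot g(z)=\exp\{-z^2-\max(0,-z-1)^2\}.$$
Then $g$ is bounded and $w_1=w_2$. Every allocation maximizes $\rho^{\rm E}$, and we choose $\alpha=\alpha^{\rm E}=(1-\delta^3,\delta^3)$. For $\theta+v=-t<0$, we have $v\in F$ and
$$I(v;\alpha)=\frac{(\sum_i\alpha_ia_im_i)^2}{2\sum_i\alpha_ia_i^2},\qquad a_i=\dot g(-t\mathbf x_i)\mathbf x_i,\quad m_i=g(-t\mathbf x_i)-g(\kappa_i).$$
As $t\to\infty$, the ratio $a_1/a_2$ tends to zero. Hence $\rho(\alpha^{\rm E})\le\alpha_2(g(\infty)-g(\kappa_2))^2/2=O(\delta^3)$, whereas $\rho^*$ has order $\delta^2$.

This last failure concerns formula (1), which accounts for all roots of the likelihood equation, including those that do not maximize the likelihood. In Examples 1 and 2, by contrast, (1) is the usual exponent for comparing independent sample means.

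## 5 CONCLUDING REMARKS

Under Assumption 1, a small top-two gap is enough for the Euclidean approximation to recover the optimal *value* of the rate. It is not enough for the maximizer of the approximation to attain that value, because shares of order δ² leave room for deviations that are not small. Spreading a fraction δ of the budget equally removes this obstruction and requires no further optimization.
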